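# Estimation on SO(3) and Matrix Lie Groups from Intermittent Vector Measurements: Exact Conditions Under Summable Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study observers that build a continuous estimate from a velocity signal and intermittent vector measurements. Disturbances are measured by their total size: the initial error, plus the integrated velocity error, plus the summed measurement errors. On $SO(3)$ we give an explicit hybrid observer whose total correction is at most 140 times the total disturbance, for all initial conditions, sampling times and reference directions $r_k$. It converges under all summable disturbances if $\sum_k|r_{k-1}\times r_k|=\infty$, and otherwise no estimator does. We then treat group-affine systems with time-invariant drift on any connected matrix Lie group. The state is assumed to stay in a known compact set with nonempty interior and, if there is drift, the sampling gaps are assumed bounded. One inequality for the linearized system, which does not require observability, is necessary and sufficient for the existence of a finite-dimensional global observer whose error and total correction are bounded by a multiple of the total disturbance. Given the constant in that inequality, our observer converges under summable disturbances whenever some causal estimator does so on all bounded motions. Finally, with scalar measurements whose axes are not known in advance, no deterministic estimator can bound its total correction plus residuals in this way.

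## I. Introduction

Attitude is usually estimated by integrating a gyro signal and correcting the result with body-frame measurements of known directions. Nonlinear observers on $SO(3)$ converge from almost every initial condition when two non-collinear directions are measured continuously [1], or when a moving direction is persistently exciting [2]. Almost global designs for sampled directions appear in [3], [4]. Wang and Tayebi [5] obtained global asymptotic stability for fixed directions sampled with bounded gaps. They stress that their estimate is continuous, which matters when it feeds a controller, and that their design does not use the bounds on the gaps. They also suggest extensions to pose estimation, inertial navigation and SLAM.

These features raise two questions. First, a controller sees every correction of the estimate as a motion of the body, and continuity does not limit the amount of this false motion. Can it be kept proportional to the disturbances that cause it? Second, if the design does not need the sampling assumptions, what does convergence need?

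For exact data, Yi, Wang and Manchester [6] showed that two non-collinear directions seen at any two times are enough. This ceases to be true when the gyro has even an integrable error. On more general groups, the invariant extended Kalman filter is locally stable under uniform conditions on the linearization [7]. The classical theory for time-varying linear systems likewise rests on uniform detectability [8].

This paper answers both questions for disturbances measured by their total size. Its contributions are as follows.

1. *Attitude estimation on arbitrary schedules:* An explicit observer has total correction at most 140 times the total disturbance. Convergence under all summable disturbances is possible exactly when $\sum|r_{k-1}\times r_k|=\infty$ (Theorem 1). Under the assumptions of [5], the observer is globally exponentially stable and input-to-state stable.
2. *An exact condition on Lie groups:* Consider group-affine systems with time-invariant drift, state in a known compact set, and bounded gaps unless the drift vanishes. One linear inequality yields a finite-dimensional global observer with bounds of the same type (Theorem 2). The inequality is also necessary if the set has nonempty interior (Theorem 3). It always holds for pose kinematics. It holds for inertial navigation and SLAM if some landmark is seen in every window of a fixed length.
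3. *Convergence whenever it is possible:* In the same setting, suppose some causal estimator converges on all bounded motions under summable disturbances. Then the inequality holds and our observer converges too (Theorem 3). The competitor may have infinite memory and know the whole schedule.
4. *A limit:* If only single components of the vectors are measured, along axes revealed online, no deterministic estimator bounds its correction plus residuals by a multiple of the total disturbance (Theorem 4).

The first question is related to convex body chasing in Euclidean space [9]–[13], which has been applied to robust control in [14]. We borrow a gain proportional to the angle between successive constraints from line chasing [9], [10], and induction on the dimension from [11]. Those results concern convex constraints on a point with no dynamics of its own. Here the state space is a group, and the linearized dynamics may be unstable or strongly contracting. We also use the log-linear error of [7], scale-independent hysteresis [15], supervised banks of observers [16], and an averaging argument from [17]. To our knowledge, Theorems 1–4 are new.

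Sections II and III give the background and the problem. Sections IV and V treat $SO(3)$ and general groups. Section VI contains examples and the negative result. The longer proofs are in the appendices.

## II. Preliminary Material

### A. Notations and Definitions

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The sum of the absolute values of the entries of $F$ is $\|F\|_1$, and $\operatorname{sgn}F$ is taken entrywise. The matrix $a^\times$ satisfies $a^\times b=a\times b$. The rotation by $\psi$ about $r\in\mathbb S^2$ is $\mathcal R_a(\psi,r)$. For $|\psi|\le\pi$,
$$\|\mathcal R_a(\psi,r)-I\|=|e^{\mathrm i\psi}-1|\ge 2|\psi|/\pi .$$

For $a,r\in\mathbb S^2$, a rotation taking $r$ to $a$ is
$$Q(a,r)=(I-2\mu\mu^\top)(I-2rr^\top),\qquad \mu=\frac{a+r}{|a+r|}.$$
If $a=-r$, let $\mu$ be any unit vector orthogonal to $r$. Then
$$\|Q(a,r)-Q(a',r)\|\le\sqrt2\,|a-a'|\qquad\text{if }a^\top r\ge0. \tag{1}$$
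Indeed, the left side is twice the distance from $\mu$ to the line $\mathbb R\mu'$. That line contains $a'+r$, and $|a+r|\ge\sqrt2$.

### B. Lie Groups and Hybrid Observers

Let $G\subset GL(n,\mathbb R)$ be a closed connected group with Lie algebra $\mathfrak g$ of dimension $m$. Let $\ell(X)$ be the least value of $\int|\dot YY^{-1}|$ over paths $Y$ from $I$ to $X$. The minimum is attained, and using $Y^{-1}\dot Y$ gives the same value. The function $\ell(XY^{-1})$ is a distance on $G$ with compact closed balls. Moreover $\ell(\exp\xi)\le|\xi|$, and $|\log X|\le2\ell(X)$ near $I$.

A *drift* is a smooth vector field on $G$ with $f(XY)=f(X)Y+Xf(Y)$. Its flow $\varphi_t$ is complete and consists of automorphisms, and there is a linear map $A$ on $\mathfrak g$ such that [7], [18]
$$\varphi_t(\exp\xi)=\exp(e^{tA}\xi). \tag{2}$$
Consequently $\ell(\varphi_t(X))\le\|e^{tA}\|\ell(X)$.

A *hybrid observer* here has finitely many real and logical variables. They follow differential equations between samples and are updated, possibly discontinuously, at samples. Trajectories are taken right-continuous. No other jumps occur, so there is no Zeno behavior.

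## III. Problem Statement

Consider the group-affine system
$$\dot X=f(X)+XU,\qquad U_m=U+d,\qquad y_k=X(t_k)^{-1}r_k+v_k . \tag{3}$$
The signals $U,d$ take values in $\mathfrak g$ and are locally integrable, and $U_m$ is measured. Samples arrive at times $0<t_1<t_2<\cdots\to\infty$, and we set $t_0=0$. The references $r_k\in\mathbb R^{n\times p}$ satisfy $|r_k|\le1$, so a sample may contain up to $p$ vectors. We call $(t_k,r_k)_k$ the *schedule*.

The *total disturbance* is
$$\mathcal D(t)=\mathcal D_0+\int_0^t|d|+\sum_{t_k\le t}|v_k|, \tag{4}$$
where $\mathcal D_0=\ell(\hat X(0)X(0)^{-1})$ unless stated otherwise. Disturbances are *summable* if $\mathcal D(\infty)<\infty$.

A *causal estimator* is any deterministic rule that computes $\hat X(t)$ from $\hat X(0)$, the schedule, and the measurements up to time $t$. It *converges* on a motion if $\hat XX^{-1}\to I$. Our observers use only the past of the schedule. Their estimates are continuous and satisfy
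$$\dot{\hat X}=f(\hat X)+\hat XU_m+\sigma\hat X. \tag{5}$$
We call $\int_0^t|\sigma|$ the *total correction*.

Define $A_k=e^{(t_{k+1}-t_k)A}$ and $C_k\xi=\xi r_k$, with $C_0=0$. Then $\|C_k\|\le1$.

**Assumption 1.** The motion $X(t)$ stays in a known compact set $K\subset G$.

**Assumption 2.** Either $f=0$, or $t_{k+1}-t_k\le T$ for a known $T<\infty$.

**Assumption 3.** For a known $\gamma\ge1$, every sequence $(z_i)$ in $\mathfrak g$ satisfies, for all $k$,
$$|z_k|\le\gamma\Big(|z_0|+\sum_{i<k}\big(|z_{i+1}-A_iz_i|+|C_iz_i|\big)\Big). \tag{6}$$

**Remark 1.** Inequality (6) is an input/output-to-state bound in the spirit of [19], but it asks for no decay. Errors that the sensors miss may persist, as long as they do not grow without bound. It holds with $\gamma=1$ when $f=0$. For kinematics on a compact group such as $SO(3)$, all three assumptions are therefore automatic. Applying (6) to sequences that vanish before an index $s$ shows that it also holds with $s$ as the initial index.

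## IV. Hybrid Observer on SO(3)

### A. Observer Design

In this section the model is
$$\dot R=R\omega^\times,\qquad \omega_m=\omega+d,\qquad b_k=R(t_k)^\top r_k+v_k,$$
with $r_k,b_k\in\mathbb S^2$. We regard $d$ and $\sigma$ as vectors in $\mathbb R^3$.

The observer state is $(\bar R,\chi,x,r)\in SO(3)\times\mathbb R^3\times\mathbb C\times\mathbb S^2$, and the estimate is $\hat R=\exp(\chi^\times)\bar R$. Fix $k_o>0$. Between samples, $x$ and $r$ are constant and
$$\dot{\bar R}=\bar R\omega_m^\times,\qquad \dot\chi=-k_o\chi .$$
Thus $\sigma=-k_o\chi$. Let $r_0$ be the initial value of $r$, and put
$$\theta_k=|r_{k-1}\times r_k|.$$

At $t_k$, change the sign of the pair $(r_k,b_k)$ if necessary so that $r^\top r_k\ge0$. Put $a=\bar Rb_k$, and choose a unit vector $u\perp r$ with $r_k=(r^\top r_k)r+\theta_ku$. Then perform three steps.

1. Update
$$\bar R\leftarrow Q(r_k,r)Q(a,r)^\top\bar R,\qquad x\leftarrow(1-\theta_k)x+a^\top u-\mathrm i\,a^\top(r\times u),$$
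and then set $r\leftarrow r_k$.
2. If $|x-1|>2\big||x|-1\big|$, set $\bar R\leftarrow\mathcal R_a(\arg x,r_k)\bar R$ and then $x\leftarrow|x|$.
3. Replace $\chi$ by a shortest rotation vector that leaves $\hat R$ unchanged.

After step 1, $\bar R$ fits the new sample exactly. The remaining unknown is a heading about $r_k$, which $x$ estimates by a linear filter. Step 2 transfers this estimate to $\bar R$ through a hysteresis rule. The dimension of the observer does not depend on the number of sensors.

### B. Stability Analysis

To cover every initial observer state, take
$$\mathcal D_0=\|\bar R(0)-R(0)\|+|x(0)-1|+|\chi(0)|$$
in (4). With the natural choice $x(0)=1$, $\chi(0)=0$, this is the initial attitude error. Let $\Theta(s,t)=\sum_{s<t_k\le t}\theta_k$.

**Theorem 1.** *For every schedule, motion, disturbance and initial state, and all $t\ge0$,*
$$\int_0^t|\sigma|\le140\,\mathcal D(t),\qquad \|\hat R(t)-\bar R(t)\|\le|\sigma(t)|/k_o, \tag{7}$$
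$$\|\bar R(t)-R(t)\|\le40\Big(e^{-\Theta(0,t)}\mathcal D_0+\int_0^te^{-\Theta(s,t)}|d(s)|\,ds+\sum_{t_k\le t}e^{-\Theta(t_k,t)}|v_k|\Big). \tag{8}$$
*If $\sum\theta_k=\infty$, the observer converges under all summable disturbances. If $\sum\theta_k<\infty$, no estimator does, even a non-causal one and even with exact vector measurements.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *Suppose that two fixed directions at an angle $\alpha\in(0,\pi)$ are each sampled in every interval $(s,s+T]$, and that the number of samples per unit time is bounded. For $0<\lambda<\min\{k_o,\sin\alpha/T\}$ there is a constant $c$ such that*
$$\|\hat R(t)-R(t)\|\le c\big(e^{-\lambda t}\mathcal D_0+\sup|d|+\sup|v_k|\big).$$

*Proof.* For unit vectors, $|a\times b|=\|aa^\top-bb^\top\|$ obeys the triangle inequality. Hence $\Theta(s,t)\ge((t-s)/T-1)\sin\alpha$, and (8) gives the bound for $\bar R$. The angle of a jump of $\bar R$ is at most $\pi/2$ times the sum of its errors before and after. Inequality (A5) then gives the bound for $\chi$. ∎

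**Remark 2.** The proofs of (7), (8) and Corollary 1 also apply when simultaneous samples are processed one after another. The corollary therefore covers the measurement model of [5].

## V. Hybrid Observer on Matrix Lie Groups

### A. Observer Design

The observer consists of a linear filter, a bank of local copies on $G$, and a smoothing stage.

**Linear filter.** Consider the error system
$$e_{k+1}=A_ke_k+u_k+w_k,\qquad \eta_k=C_ke_k+v_k, \tag{9}$$
with $e_k\in\mathbb R^m$ and $\eta_k\in\mathbb R^q$. In this part $A_k,C_k$ are arbitrary matrices satisfying (6) and $\|C_k\|\le1$. The filter computes $u_k$ from $(A_i,C_i,\eta_i)_{i\le k}$. It is defined by induction on $m$ and does nothing for $m=0$. Put
$$\Phi(k,s)=A_{k-1}\cdots A_s,\qquad M=2\gamma,\qquad \varepsilon=\tfrac14(2M^{2m})^{-m}.$$

*Step 1: blocks.* The indices are divided into consecutive blocks. At the first index of a block, $m$ markers $\tau_1,\dots,\tau_m$ are set to that index. At each index $k$, reset $\tau_j\leftarrow k$ if the product of the $j$ largest singular values of $\Phi(k,\tau_j)$ is less than $1/2$. After these resets, the block ends with the index $k$ if, for some $j$,
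$$\sum_{i=\tau_j}^k\|C_i\Phi(i,\tau_j)\|_1\ge\varepsilon. \tag{10}$$
A block may be infinite.

*Step 2: one recovered coordinate.* Suppose a block ends at $b$, and let $\tau$ be a marker satisfying (10). With $F_i=C_i\Phi(i,\tau)$, the matrix $\sum_{i=\tau}^b(\operatorname{sgn}F_i)^\top F_i$ has trace at least $\varepsilon$. It therefore has a row $\nu^\top=\sum_is_i^\top F_i$ with $|\nu|\ge\varepsilon/m$, where $s_i\in\{0,\pm1\}^q$.

Choose a unit vector $h_{b+1}$ orthogonal to $\Phi(b+1,\tau)\nu^\perp$. Then, for a scalar $\lambda$,
$$h_{b+1}^\top\Phi(b+1,\tau)=\lambda\sum_{i=\tau}^bs_i^\top C_i\Phi(i,\tau). \tag{11}$$
Let $g_\tau=0$ and $g_{i+1}=A_ig_i+u_i$. The filter estimates $h_{b+1}^\top A_be_b$ by
$$\alpha_b=h_{b+1}^\top A_bg_b+\lambda\sum_{i=\tau}^bs_i^\top(\eta_i-C_ig_i). \tag{12}$$
If $k$ does not end a block, put $\alpha_k=0$ and choose a unit vector $h_{k+1}\perp A_k(h_k^\perp)$. The unit vector $h_0$ is arbitrary.

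*Step 3: recursion.* Let the columns of $B_k$ be an orthonormal basis of $h_k^\perp$, and set
$$\bar A_k=B_{k+1}^\top A_kB_k,\qquad \bar C_k=C_kB_k .$$
Appendix B shows that this pair satisfies (6) with a constant depending only on $(m,q,\gamma)$. Feed $(\bar A_k,\bar C_k,\eta_k)$ to the corresponding filter of dimension $m-1$, and let $\bar u_k$ be its output. Finally, put
$$u_k=B_{k+1}\bar u_k-\alpha_kh_{k+1}.$$

For each marker it suffices to store $\Phi$, $g$, and the running sums of $(\operatorname{sgn}F_i)^\top F_i$ and $(\operatorname{sgn}F_i)^\top(\eta_i-C_ig_i)$. The whole filter stores $O(m^4)$ numbers and is linear in $\eta$.

**Bank of local copies.** A *copy* $Z\in G$ is started at some $t_s$ with a fresh linear filter. Between samples it follows $\dot Z=f(Z)+ZU_m$. At $t_k$ it passes $\eta_k=Z(t_k)y_k-r_k$ to its filter, with $\eta_0=0$. At $t_{k+1}$, before reading the next sample, it jumps to $\exp(u_k)Z$. Its *cost* at $t_k$ is
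$$\sum_{s\le i\le k}|\eta_i|+\sum_{s\le i<k}|u_i|.$$

Let $\delta_0,\Gamma_1$ be the constants of Proposition 2 below, and let $\mathcal N$ be a finite $\delta_0/2$-net of $K$. The bank runs in phases. The first phase has one copy, started at $t_0$ from $\hat X(0)$. Each later phase starts one copy from every point of $\mathcal N$. A copy is discarded at $t_k$ if its cost, or its distance from $K$, exceeds $\Gamma_1\delta_0$.

The selected trajectory $\bar X$ follows the surviving copy of lowest index. If no copy survives at $t_k$, then $\bar X$ is reset to a fixed point of $K$ and flows like a copy until $t_{k+1}$, when a new phase starts.

**Smoothing.** Let $Y_k:[0,1]\to G$ be a shortest path from $I$ to $\hat X(t_k)\bar X(t_k)^{-1}$, with $|\dot Y_kY_k^{-1}|$ constant. It is a geodesic, so its initial velocity determines it. With $\kappa=\|A\|+1$, put
$$\hat X(t)=\varphi_{t-t_k}\big(Y_k(e^{-\kappa(t-t_k)})\big)\bar X(t),\qquad t_k\le t<t_{k+1}, \tag{13}$$
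and define $\hat X(t_{k+1})$ by continuity.

### B. Stability Analysis

**Proposition 1.** *If (6) holds and $\|C_k\|\le1$, there is $\Gamma_0=\Gamma_0(m,q,\gamma)$ such that the closed loop (9) satisfies, for all $k$,*
$$|e_k|+\sum_{i\le k}\big(|u_i|+|C_ie_i|\big)\le\Gamma_0\Big(|e_0|+\sum_{i<k}|w_i|+\sum_{i\le k}|v_i|\Big).$$

*Proof.* See Appendix B. ∎

**Proposition 2.** *Under Assumptions 1–3 there are $\delta_0,\Gamma_1>0$, depending only on $(G,f,p,K,T,\gamma)$, with the following property. For a copy started at $t_s$, let*
$$D_k=\ell\big(Z(t_s)X(t_s)^{-1}\big)+\int_{t_s}^{t_k}|d|+\sum_{i=s}^k|v_i|,$$
*where $v_0=0$. If $D_k\le\delta_0$, then its cost at $t_k$ and its error $\ell(Z(t_k)X(t_k)^{-1})$ are both at most $\Gamma_1D_k$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Under Assumptions 1–3, the observer is finite-dimensional and its estimate is continuous and satisfies (5). There is $\Gamma$, depending only on $(G,f,p,K,T,\gamma)$, such that for all $\hat X(0)\in G$, all disturbances and all $t$,*
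$$\ell\big(\hat X(t)X(t)^{-1}\big)+\int_0^t|\sigma|\le\Gamma\,\mathcal D(t). \tag{14}$$
*If every interval of unit length contains at most $N$ samples, then also*
$$\sum_{t_k\le t}\min\big\{1,|\hat X(t_k)^{-1}r_k-y_k|\big\}\le\Gamma N\,\mathcal D(t). \tag{15}$$

*Proof.* See Appendix D. ∎

Call a motion *bounded* if it stays in some compact subset of $G$.

**Theorem 3.** *Fix a schedule satisfying Assumption 2.*

1. *Suppose (6) fails for every $\gamma$. For each nonempty open $V\subset G$ there is $\rho_V>0$ with the following property. For every causal estimator and every $\delta>0$, there are an initial estimate, a motion in $V$ and disturbances with $\mathcal D(\infty)\le\delta$ and $\limsup_{t\to\infty}\ell(\hat XX^{-1})\ge\rho_V$.*
2. *Suppose some causal estimator converges on all bounded motions under all summable disturbances. Then (6) holds for some $\gamma$. For any such $\gamma$ and any compact $K$, the observer of Theorem 2 converges on all motions in $K$ under all summable disturbances, from every $\hat X(0)$.*

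*Proof.* See Appendix E. ∎

**Remark 3.** If $K$ has nonempty interior, (6) is thus necessary and sufficient for (14). For $f=0$ one observer, designed with $\gamma=1$, serves all schedules.

**Remark 4.** Theorem 2 is an existence result. Its constants and its bank are far too large for direct implementation. Its bounds are cumulative, and we do not claim a fading-memory bound like (8) on general groups.

## VI. Examples and a Limitation

### A. Examples

*Pose, navigation and SLAM.* Pose kinematics on $SE(3)$ have $f=0$, so Theorem 2 applies on every schedule. For inertial navigation on $SE_2(3)$, and for inertial SLAM, write $\xi=(\xi_R,\xi_v,\xi_p,\xi_1,\dots)$, with one component $\xi_i$ per unknown landmark. The linearization is $\dot\xi_v=\mathbf g\times\xi_R$ and $\dot\xi_p=\xi_v$, where $\mathbf g$ is gravity, and the other components are constant. Up to a constant factor, a known landmark at $l$ measures $\xi_p+\xi_R\times l$, and an unknown one measures $\xi_p-\xi_i$.

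Suppose there are finitely many landmarks and some landmark is sampled in every interval of length $T$. The constant components are bounded by the bracket in (6). Up to a constant factor, so is $\xi_p$ at each earlier landmark sample. Two such samples, at least $T$ apart and within the last $4T$, then bound $\xi_v$. Propagating to the present time gives (6). For $t_k\le4T$, propagate from $t_0$ instead. No condition on the geometry of the landmarks is needed.

*Projection.* Consider the attitude observer that applies, at each sample, the smallest rotation that fits it. With exact data its error is a rotation about $r_k$ by an angle $\psi_k$. Projecting the error quaternion gives
$$\tan(\psi_k/2)=(1-\theta_k^2)^{1/2}\tan(\psi_{k-1}/2),$$
with a correction angle of $2\arcsin(\theta_k\sin(\psi_{k-1}/2))$. For $\theta_k=1/(k+1)$ and $0<\psi_0<\pi$, this observer stalls at a nonzero error and its total correction is infinite. The observer of Section IV converges with finite total correction.

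*Kalman filtering.* Consider the linearized attitude filter with unit covariances. After $n$ samples of one direction, the heading variance is of order $n$. A sample tilted by $n^{-1/2}$ then receives a heading gain of order $\sqrt n$. This filter therefore has no bound like (7) that is uniform over schedules.

### B. Scalar Measurements

Recent observers use single components of vector measurements [20], that is,
$$y_k=a_k^\top R(t_k)^\top r_k,\qquad a_k,r_k\in\mathbb S^2 .$$
The linearization still satisfies (6) with $\gamma=1$. Nevertheless the conclusion of Theorem 2 fails, for every estimator.

**Theorem 4.** *Let $t_k=k$. Consider any causal estimator of the form (5) on $SO(3)$ that learns $(a_k,r_k)$ only at time $t_k$. For every $\Gamma$ there are a motion, a gyro error, exact scalar samples and a time $t$ such that*
$$J(t):=\int_0^t|\sigma|+\sum_{t_k\le t}\big|a_k^\top\hat R(t_k)^\top r_k-y_k\big|>\Gamma\big(1+\mathcal D(t)\big).$$

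*Proof.* See Appendix F. ∎

## VII. Conclusion

With intermittent vector measurements, a continuous global attitude estimate can be maintained on any schedule with a total correction proportional to the total disturbance. Convergence under summable disturbances is possible exactly when the measured axis travels an infinite distance. For group-affine systems under Assumptions 1 and 2, one linear inequality governs the corresponding bound, and a finite-dimensional observer converges whenever a causal estimator converges on all bounded motions. The best constants, and the estimation of a gyro bias, are not addressed here.

## Appendix A. Proof of Theorem 1

Let $\nu_0=\|\bar R(0)-R(0)\|$ and $\nu_k=|v_k|$ for $k\ge1$. Put
$$\delta_k=\nu_{k-1}+\nu_k+\int_{t_{k-1}}^{t_k}|d|.$$
Let $R_0^*=\bar R(0)$. For $k\ge1$ let $R_k^*=Q(r_k,R(t_k)b_k)R(t_k)$, so that $R_k^*b_k=r_k$ and $\|R_k^*-R(t_k)\|=\nu_k$. Let $R_k^-$ be the result of propagating $R^*_{k-1}$ with $\omega_m$ from $t_{k-1}$ to $t_k$. Then $\|R_k^--R_k^*\|\le\delta_k$.

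The rotation $R_k^*\bar R(t_k)^\top$ fixes $r_k$. Write it as $\mathcal R_a(\psi_k,r_k)$, and set
$$z_k=e^{\mathrm i\psi_k},\qquad \epsilon_k=|x(t_k)-z_k|.$$
After step 2 we have $|x-1|\le2||x|-1|\le2\epsilon_k$. Since also $z_0=1$,
$$|z_k-1|\le3\epsilon_k\qquad(k\ge0). \tag{A1}$$

*One update.* Write $r=r_{k-1}$ and $P=R_k^-\bar R(t_k^-)^\top=\mathcal R_a(\psi_{k-1},r)$. The vector $r'=Pa=R_k^-b_k$ satisfies $|r'-r_k|\le\delta_k$.

Identify $r^\perp$ with $\mathbb C$ through the basis $(u,r\times u)$. If $a$ projects to $\zeta$, then $r'$ projects to $z_{k-1}\zeta$ and $r_k$ projects to $\theta_k$. Hence $|\bar\zeta-\theta_kz_{k-1}|\le\delta_k$.

Step 1 changes $x$ by $\Delta x_k=\bar\zeta-\theta_kx$. Also $|a-r_k|=|r'-Pr_k|\le\delta_k+\theta_k|z_{k-1}-1|$. Therefore
$$|\Delta x_k|\le\delta_k+\theta_k\epsilon_{k-1},\qquad |a-r_k|\le\delta_k+3\theta_k\epsilon_{k-1}. \tag{A2}$$

We have $PQ(a,r)=Q(r',r)P$, with the matching choice of $\mu$ if $a=-r$. So after step 1,
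$$R_k^*\bar R^\top=\big[R_k^*(R_k^-)^\top\big]\big[Q(r',r)Q(r_k,r)^\top\big]\mathcal R_a(\psi_{k-1},r_k).$$
By (1), step 1 changes $z$ by at most $(1+\sqrt2)\delta_k$. Step 2 multiplies $x$ and $z$ by the same unit number. Thus
$$\epsilon_k\le(1-\theta_k)\epsilon_{k-1}+(2+\sqrt2)\delta_k. \tag{A3}$$

*Error bound.* For $t_k\le t<t_{k+1}$, (A1) gives
$$\|\bar R(t)-R(t)\|\le3\epsilon_k+\nu_k+\int_{t_k}^t|d|.$$
Iterate (A3) using $1-\theta\le e^{-\theta}$. Each $\nu_i$ occurs in at most two of the $\delta_j$, and moving a discount factor across one sample costs at most a factor $e$. This proves (8), since $3(2+\sqrt2)(1+e)+1<40$.

*Total correction.* All sums below run over $0<t_k\le t$. With $S=\epsilon_0+\sum\delta_k$, summing (A3) gives
$$\sum\theta_k\epsilon_{k-1}\le(2+\sqrt2)S. \tag{A4}$$

Consider a reset in step 2. Let $x_{\rm old}>0$ be the value left by the previous reset, and let $w$ be the distance that $x$ has traveled since then. For the first reset, take $x_{\rm old}=1$ and include $\epsilon_0$ in $w$. Then
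$$|x-1|\le|x_{\rm old}-1|+w\le\big||x|-1\big|+2w\le\tfrac12|x-1|+2w .$$
The reset therefore moves $\bar R$ by $\big|x/|x|-1\big|\le\frac32|x-1|\le6w$ in operator norm.

By (1), step 1 moves $\bar R$ by at most $\sqrt2|a-r_k|$. By (A2) and (A4), all these moves add up to at most
$$\big[\sqrt2(7+3\sqrt2)+6(3+\sqrt2)\big]S\le43S .$$
The angles $j_k$ of the jumps of $\bar R$ thus satisfy $\sum j_k\le68S$. Step 3 and the flow of $\chi$ give
$$|\chi(t)|\le e^{-k_ot}|\chi(0)|+\sum e^{-k_o(t-t_k)}j_k. \tag{A5}$$
Hence $\int_0^t|\sigma|\le|\chi(0)|+68S$. Since $|\chi(0)|+S\le2\mathcal D(t)$, the first part of (7) follows. The second part follows from $\hat R=\exp(\chi^\times)\bar R$.

*Convergence.* Suppose $\sum\theta_k=\infty$ and $\mathcal D(\infty)<\infty$. By dominated convergence, the right sides of (8) and (A5) tend to zero.

Suppose instead $\sum\theta_k<\infty$. With our sign convention, the angle between $r_{k-1}$ and $r_k$ is at most $\pi\theta_k/2$. So there is a piecewise geodesic curve $\varrho(t)\in\mathbb S^2$ of finite length with $\varrho(t_k)=r_k$. Consider the data $\omega_m=0$, $b_k=r_k$. They are produced by $R\equiv I$. They are also produced by $R=2\varrho\varrho^\top-I$, with $v_k=0$ and the integrable gyro error $|d|=2|\dot\varrho|$. These motions remain half a turn apart, so no estimate converges to both. ∎

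## Appendix B. Proof of Proposition 1

Here $c$ denotes constants depending only on $(m,q,\gamma)$. By Remark 1,
$$\|\Phi(k,s)\|\le\gamma\Big(1+\sum_{i=s}^{k-1}\|C_i\Phi(i,s)\|\Big). \tag{B1}$$
In particular $\|A_k\|\le M$. The next lemma shows that the $m$ markers control the response from every starting index in a block.

**Lemma 1.** *If $s\le k$ lie in one block, then $\sum_{i=s}^{k-1}\|C_i\Phi(i,s)\|\le1$ and $\|\Phi(k,s)\|\le M$.*

*Proof.* Let $a$ be the first index of the block. We use induction on $k$, the case $k=a$ being trivial. Assume $\|\Phi(i,s)\|\le M$ for $a\le s\le i<k$. By (B1) it suffices to bound the sum.

Let $\wedge^j\Phi$ be the $j$-th exterior power. Its norm is the product of the $j$ largest singular values of $\Phi$. For a row vector $\beta$, let $\iota_\beta$ be contraction with $\beta$. Then $\|\iota_\beta\|\le|\beta|$ and $\iota_\beta\circ\wedge^j\Phi=(\wedge^{j-1}\Phi)\circ\iota_{\beta\Phi}$. Define
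$$N_j(i,s)=\sum_{\text{rows }\beta\text{ of }C_i}\|\iota_\beta\circ\wedge^j\Phi(i,s)\|,\qquad S_j=\max_{a\le s<k}\ \sum_{i=s}^{k-1}N_j(i,s).$$
Then $S_{m+1}=0$ and $N_j\le M^{j-1}N_1$. Also $\|C_i\Phi(i,s)\|\le N_1(i,s)\le\|C_i\Phi(i,s)\|_1$.

Fix $j\le m$. The resets of $\tau_j$ cut $[a,k-1]$ into *epochs*. No index below $k$ ends the block. So on an epoch starting at $\tau$,
$$\|\wedge^j\Phi(i,\tau)\|\ge\tfrac12,\qquad \sum_{i\in\text{epoch}}N_1(i,\tau)<\varepsilon .$$
If the next epoch starts at $\tau'$, then $\|\wedge^j\Phi(\tau',\tau)\|<1/2$.

Fix $s$. If $i$ lies in the $l$-th epoch after that of $s$, and this epoch starts at $\tau'$, submultiplicativity gives
$$N_j(i,s)\le N_j(i,\tau')\,\|\wedge^j\Phi(\tau',s)\|\le2^{1-l}M^{2j-1}N_1(i,\tau').$$
The later epochs therefore contribute at most $2M^{2j-1}\varepsilon$ to $\sum_iN_j(i,s)$.

Now let $i\ge s$ lie in the epoch of $s$, which starts at $\tau$. Choose a unit $j$-vector $\omega$ such that $\Omega=(\wedge^j\Phi(i,\tau))\omega$ has norm at least $1/2$. For a unit vector $x$, put $x'=\Phi(i,s)x$. Then
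$$(\beta x')\,\Omega=\iota_\beta(x'\wedge\Omega)+x'\wedge\iota_\beta\Omega .$$
Here $x'\wedge\Omega$ is the image under $\wedge^{j+1}\Phi(i,s)$ of $x\wedge(\wedge^j\Phi(s,\tau))\omega$, whose norm is at most $M^j$. The last term has norm at most $M^j|\beta\Phi(i,\tau)|$. Maximizing over $x$ and summing over the rows gives
$$N_1(i,s)\le2M^j\big(N_{j+1}(i,s)+N_1(i,\tau)\big).$$
The epoch of $s$ thus contributes at most $2M^{2j-1}(S_{j+1}+\varepsilon)$ to $\sum_iN_j(i,s)$.

Altogether $S_j\le2M^{2m}(S_{j+1}+2\varepsilon)$. Descending from $j=m$ gives $S_1\le4\varepsilon(2M^{2m})^m=1$. ∎

Let a block have last index $b\le\infty$, and let $s$ belong to it. By Lemma 1 and superposition, every sequence $z$ satisfies
$$\sup_{s\le i\le b}|z_i|+\sum_{i=s}^b|C_iz_i|\le c\Big(|z_s|+\sum_{s\le i<b}|z_{i+1}-A_iz_i|\Big). \tag{B2}$$
If $b<\infty$, then $|\lambda|\le mM^2/\varepsilon$ in (11), and every sequence $z$ satisfies
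$$\Big|h_{b+1}^\top A_bz_b-\lambda\sum_{i=\tau}^bs_i^\top C_iz_i\Big|\le c\sum_{\tau\le i<b}|z_{i+1}-A_iz_i|. \tag{B3}$$
Indeed, by (11) the left side is unchanged when $\Phi(i,\tau)z_\tau$ is subtracted from $z_i$. Then (B2) applies with zero initial value.

*The reduced pair satisfies (6).* Given a sequence $\bar z$ in $\mathbb R^{m-1}$, put $z_k=B_k\bar z_k$ and $\bar w_k=\bar z_{k+1}-\bar A_k\bar z_k$. Then $C_kz_k=\bar C_k\bar z_k$ and
$$z_{k+1}-A_kz_k=B_{k+1}\bar w_k-h_{k+1}h_{k+1}^\top A_kz_k .$$
The last term vanishes unless $k$ ends a block. In that case (B3) bounds it by $c\sum(|\bar w_i|+|\bar C_i\bar z_i|)$, summed over that block. Blocks are disjoint, so (6) for $z$ gives (6) for $\bar z$ with constant $c$.

*The closed loop.* By causality we may set all disturbances absent from the claimed inequality to zero. It then suffices to show
$$\sup|e_k|+\sum(|u_k|+|C_ke_k|)\le cD,\qquad D=|e_0|+\sum(|w_k|+|v_k|).$$

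On a block with first index $a$, define
$$\tilde e_a=h_ah_a^\top e_a,\qquad \tilde e_{k+1}=A_k\tilde e_k+w_k\quad(a\le k<b).$$
Inside a block $A_k$ maps $h_k^\perp$ into $h_{k+1}^\perp$, so $e_k=B_k\bar e_k+\tilde e_k$ for some $\bar e_k\in\mathbb R^{m-1}$. These vectors satisfy
$$\bar e_{k+1}=\bar A_k\bar e_k+\bar u_k+\bar w_k,\qquad \eta_k=\bar C_k\bar e_k+(C_k\tilde e_k+v_k). \tag{B4}$$
Here $\bar w_b=B_{b+1}^\top(A_b\tilde e_b+w_b)$ at the end of a block, and $\bar w_k=0$ otherwise.

Applying (B3) to $e-g$ and using (12) gives
$$|\tilde e_{b+1}|=|h_{b+1}^\top(A_be_b+w_b)-\alpha_b|\le c\sum_{i=a}^b(|w_i|+|v_i|).$$
So the value of $\tilde e$ at the start of a block is controlled by the disturbances of the previous block alone. Applying (B2) to $\tilde e$ and summing over the blocks, we obtain
$$\sup|\tilde e_k|+\sum(|C_k\tilde e_k|+|\bar w_k|)\le cD .$$

The induction hypothesis for (B4) now gives $\sup|\bar e_k|+\sum(|\bar u_k|+|\bar C_k\bar e_k|)\le cD$. Hence $\sup|e_k|$, $\sum|C_ke_k|$ and $\sum|\eta_k|$ are at most $cD$. Finally, (12) and (B2) for $g$ give $|\alpha_b|\le c\sum_{i=a}^b(|\bar u_i|+|\eta_i|)$. Thus $\sum|u_k|\le cD$. ∎

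## Appendix C. Proof of Proposition 2

In Appendices C and D, constants $c$ depend only on $(G,f,p,K,T,\gamma)$. Let $L=\sup_{|t|\le T}\|e^{tA}\|$, with $L=1$ if $f=0$. Let $\Delta_k=\int_{t_k}^{t_{k+1}}|d|$.

Between samples, the error $E=ZX^{-1}$ obeys $\dot E=f(E)+E\,XdX^{-1}$. The path $\tau\mapsto\varphi_{t-\tau}(E(\tau))$ has left-trivialized velocity $e^{(t-\tau)A}(XdX^{-1})$. Hence
$$E(t)=\varphi_{t-t_k}(E(t_k))\,W(t),\qquad \ell(W(t))\le c\int_{t_k}^t|d|,\qquad t_k\le t<t_{k+1}. \tag{C1}$$

Suppose $E(t_k)=\exp\xi_k$ with $|\xi_k|\le\rho$, where $\rho$ is small. Then $\eta_k=(\exp\xi_k-I)r_k+Z(t_k)v_k$. Every term of the series for $(\exp\xi_k-I)r_k$ ends in $\xi_kr_k$, so
$$\eta_k=C_k\xi_k+v_k',\qquad |v_k'|\le c_1\big(|v_k|+\rho|C_k\xi_k|\big). \tag{C2}$$
This is where the vector form of the measurement is used.

Suppose also that $|u_k|,\Delta_k\le\rho$. By (2) and (C1),
$$E(t_{k+1})=\exp(u_k)\exp(A_k\xi_k)W,\qquad \ell(W)\le c\Delta_k .$$
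The smooth map $(u,\zeta)\mapsto\log(e^ue^\zeta)-u-\zeta$ vanishes when either argument does, so it is $O(|u||\zeta|)$ near the origin. Therefore $E(t_{k+1})=\exp\xi_{k+1}$ with
$$\xi_{k+1}=A_k\xi_k+u_k+w_k,\qquad |w_k|\le c_1\big(\Delta_k+\rho|u_k|\big). \tag{C3}$$
We may take $c_1\ge2$ independent of $\rho$. Fix $\rho$ so small that also $c_1\rho\,\Gamma_0\le1/2$.

Assume inductively that $|\xi_i|\le\rho$ for $s\le i\le k$ and $|u_i|,\Delta_i\le\rho$ for $s\le i<k$. For $k=s$ this holds if $\delta_0$ is small, since $|\xi_s|\le2D_s$. Put
$$H_k=|\xi_k|+\sum_{i=s}^k(|u_i|+|C_i\xi_i|).$$
Proposition 1, started at $s$, gives $H_k\le\Gamma_0c_1(D_k+\rho H_k)$. Hence $H_k\le2c_1\Gamma_0D_k$.

If $D_{k+1}\le\delta_0$, this bound and (C3) show that $|u_k|$, $\Delta_k$ and $|\xi_{k+1}|$ are at most $c\delta_0$. For $\delta_0$ small enough this is at most $\rho$, which closes the induction. The bound on $H_k$ and (C2) give the claim. ∎

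## Appendix D. Proof of Theorem 2

Let $j_k=\ell(\bar X(t_k)\bar X(t_k^-)^{-1})$, with $\bar X(0^-)=\hat X(0)$. We first show
$$\ell\big(\bar X(t)X(t)^{-1}\big)+\sum_{t_k\le t}\Big(j_k+\min\{1,|\bar X(t_k)^{-1}r_k-y_k|\}\Big)\le c\,\mathcal D(t), \tag{D1}$$
where the residual at $t_0$ is zero. By construction, $\bar X(t_k)$ is always within $\Gamma_1\delta_0$ of $K$. So the residual of a surviving copy is at most $c|\eta_k|$.

If $\mathcal D(t)\le\delta_0$, the first copy survives up to time $t$ by Proposition 2. That proposition and (C1) give (D1).

Now let $\mathcal D(t)>\delta_0$. It suffices to bound the left side of (D1) by $c(1+\mathcal D(t))$. The first phase can end only after $\mathcal D$ exceeds $\delta_0$. In every later phase, one copy starts within $\delta_0/2$ of the true state. By Proposition 2, that phase can end only after disturbances of total size more than $\delta_0/2$ have occurred within it. Phases use disjoint samples and time intervals, so at most $1+2\mathcal D(t)/\delta_0$ have begun by time $t$. The numbers of copies and of changes of selection are thus at most $c(1+\mathcal D(t))$.

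While a copy remains selected, its jumps and residuals add up to at most $c\,\Gamma_1\delta_0$. The error of $\bar X$ is at most $c$ at each $t_k$, so by (C1) it is at most $c+c\int_{t_k}^t|d|$ until the next sample. A change of selection at $t_k$ therefore contributes at most $c(1+\Delta_{k-1})$, or $c+\mathcal D_0$ if $k=0$. Summing proves (D1).

Differentiating (13) and using the product rule for $f$ gives (5), with
$$\sigma(t)=-\kappa e^{-\kappa(t-t_k)}\,e^{(t-t_k)A}\big(\dot Y_kY_k^{-1}\big).$$
Since $\kappa=\|A\|+1$, both $|\sigma|/\kappa$ and $\ell(\hat X\bar X^{-1})$ are at most $e^{-(t-t_k)}\ell(Y_k(1))$. By the triangle inequality and induction,
$$\max\big\{|\sigma(t)|/\kappa,\ \ell(\hat X(t)\bar X(t)^{-1})\big\}\le\sum_{t_k\le t}e^{-(t-t_k)}j_k. \tag{D2}$$
Together with (D1), this proves (14).

Under the bound on the sampling rate, the right side of (D2), summed over the sampling times, is at most $2N\sum j_k$. The capped residual of $\hat X(t_k)$ exceeds that of $\bar X(t_k)$ by at most $c\,\ell(\hat X\bar X^{-1})$. This proves (15). ∎

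## Appendix E. Proof of Theorem 3

*Part 1.* For each $s$, (6) fails for every $\gamma$ even among sequences with $z_0=\dots=z_s=0$. Indeed, the terms $|z_0|,\dots,|z_s|$ obey (6) with a constant depending on $s$, and setting them to zero increases the bracket by at most $|A_sz_s|$.

Write $w_i=z_{i+1}-A_iz_i$. Truncating at a maximum and rescaling, we obtain for every $s$ and $\delta'\in(0,1]$ a sequence $z_s,\dots,z_k$ with
$$z_s=0,\qquad \max_i|z_i|=|z_k|=1,\qquad \sum_{i=s}^{k-1}(|w_i|+|C_iz_i|)\le\delta'.$$
Interpolate it by the solution of $\dot z=Az+w(t)$, where
$$w(t)=\frac{e^{(t-t_{i+1})A}w_i}{t_{i+1}-t_i}\quad\text{on }[t_i,t_{i+1}).$$
Then $|z(t)|\le2L$ and $\int|w|\le L\delta'$.

Fix $X_0\in V$ and a small $\rho>0$ such that $\exp(\xi)X_0\in V$ for $|\xi|\le2L\rho$. On $[t_s,t_k]$, compare the motion $X^0\equiv X_0$, driven by $U=-X_0^{-1}f(X_0)$, with $X^1=\exp(\rho z(t))X_0$. By (2), their inputs differ by at most $c|w(t)|$. By the exponential series, their outputs at $t_i$ differ by at most $c|C_iz_i|$. Here $c$ is independent of $s$ and $\delta'$.

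The exact data of $X^0$ on $[t_s,t_k)$ are therefore also data of $X^1$, with disturbances of total size at most $c\delta'$. Just before $t_k$ the two motions are at least $\rho/3$ apart. A causal estimator has error at least $\rho/6$ on one of them.

Start with $X(0)=\hat X(0)=X_0$ and choose that motion. From $t_k$ on, return to $X_0$ inside $V$ with exact data. Repeat, halving $\delta'$ each time. The total disturbance is at most $2c\delta'$, and the error is at least $\rho_V=\rho/6$ at arbitrarily late times.

*Part 2.* Part 1, with $V$ relatively compact, shows that (6) holds for some $\gamma$. Let $X$ be a motion in $K$ with $\mathcal D(\infty)<\infty$. By (D1), $\bar X$ is bounded, and its jumps and residuals are summable.

Let $P_k:[0,1]\to G$ be a shortest path from $I$ to $\bar X(t_{k+1})\bar X(t_{k+1}^-)^{-1}$, and put
$$X'(t)=\varphi_{t-t_{k+1}}\Big(P_k\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big)\Big)\bar X(t),\qquad t_k\le t<t_{k+1}.$$
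This is a continuous bounded motion with $X'(t_k)=\bar X(t_k)$. Its input differs from $U_m$ by a signal whose integral is at most a constant times $\sum j_k$. So $X'$ produces the same data as $X$, with summable disturbances.

The assumed estimator converges to both $X$ and $X'$, so $\ell(X'X^{-1})\to0$. Moreover $\ell(X'\bar X^{-1})\le Lj_{k+1}\to0$, and $\ell(\hat X\bar X^{-1})\to0$ by (D2). Hence $\hat XX^{-1}\to I$. ∎

## Appendix F. Proof of Theorem 4

The choice of norms affects only $\Gamma$. We treat $d,\sigma$ as vectors and take $\mathcal D_0=\|\hat R(0)-R(0)\|\le2$. The gyro will read zero throughout.

Represent rotations by unit quaternions up to sign, with $\operatorname{dist}(q,q')=\min|q\mp q'|$. The rotation angle between $q$ and $q'$ lies between $2\operatorname{dist}$ and $\pi\operatorname{dist}$.

For unit imaginary quaternions $a,r$, the map $q\mapsto-rqa$ is the orthogonal reflection in the plane $\Pi=\{q:qa=rq\}$. Hence
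$$a^\top R(q)^\top r=\langle q,-rqa\rangle=1-2\operatorname{dist}(q,\Pi)^2.$$
Every plane in $\mathbb R^4$ arises in this way: for an orthonormal basis $q',q''$, take $a=\overline{q'}q''$ and $r=q''\overline{q'}$. A sample can therefore prescribe the distance from $q$ to any plane.

*Two samples can exclude a short arc.* Fix an integer $M\ge2$, and put $\beta=1/(2M)$ and $\epsilon=\beta/M$. On the circle $\mathcal C=\{(\cos\phi,\sin\phi,0,0)\}$, with $\phi$ taken modulo $\pi$, mark $M$ equally spaced grid points. For an angle $\phi$, put $z=-q_1\sin\phi+q_2\cos\phi$. Let $S(\phi)$ be the set of unit quaternions with
$$q_3^2+q_4^2=\sin^2\epsilon,\qquad (q_3\cos\epsilon+z\sin\epsilon)^2+q_4^2=(1+\beta)\sin^2\epsilon .$$
This set is defined by two samples and lies within $\epsilon$ of $\mathcal C$. Write $q_3=w\sin\epsilon$ with $|w|\le1$. Given the first equation, the second becomes
$$F(w):=(w\cos\epsilon+z)^2-w^2=\beta .$$
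Since $F(w)\le3|z|$, we have $|z|\ge\beta/3$ on $S(\phi)$.

Conversely, let $\beta\le|z|\le1$. Then $F(-z)\le0$ and $F(\operatorname{sgn}z)\ge(1+\beta/2)^2-1>\beta$, so the equation has a solution. Every grid point except one nearest to $\phi$ has $|z|\ge1/M$, and still has $|z|\ge\beta$ after scaling by $\cos\epsilon$. Each of these $M-1$ grid points therefore lies within $\epsilon$ of $S(\phi)$.

*The data.* We proceed in rounds. Let $\hat q_{n-1}$ be the estimate at the end of round $n-1$, with $\hat q_0$ the initial estimate. Choose $\phi_n$ so that $z(\hat q_{n-1})=0$. In round $n$, alternate the two samples defining $S_n=S(\phi_n)$ until the estimate at a sampling time is within $\beta/6$ of $S_n$.

Suppose some round never ends. The two residuals are 1-Lipschitz in the rotation angle, and their sum has a positive minimum at distance at least $\beta/6$ from $S_n$. Each pair of samples then adds a fixed amount to $J$, so $J\to\infty$. A motion that visits $S_1,\dots,S_n$ and rests in $S_n$ has finite $\mathcal D(\infty)$, and the theorem follows.

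Otherwise every round ends, and $l_n=\operatorname{dist}(\hat q_{n-1},\hat q_n)\ge\beta/6$. After $P$ rounds,
$$J\ge2\Sigma,\qquad \Sigma:=\sum_{n\le P}l_n\ge P\beta/6 .$$

*A short true motion.* Let $g_n$ be the exceptional grid point in round $n$. For $n\ge2$, $\hat q_{n-1}$ is within $\beta/6+\epsilon+\pi\beta\le5\beta$ of $g_n$. Hence
$$\operatorname{dist}(g_n,g_{n+1})\le l_n+10\beta\le61\,l_n .$$

Following [17], place $M-1$ tokens on the grid points other than $g_1$. Whenever $g_{n+1}\ne g_n$, move the token at $g_{n+1}$ to $g_n$. No token occupies $g_n$ in round $n$. The tokens together travel at most $\sqrt2+61\Sigma$, so one of them travels at most $(\sqrt2+61\Sigma)/(M-1)$.

Replace its position in round $n$ by a point of $S_n$ within $\epsilon$. This adds at most $2\epsilon P\le12\Sigma/M$ to its path. Let the body rest at these points during the rounds and take shortest paths between rounds. All samples are then exact, and
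$$\mathcal D\le7+\frac{230\,\Sigma}{M-1}.$$
Choose $M-1>230\,\Gamma$ and then $P$ large. This gives $J>\Gamma(1+\mathcal D)$. ∎
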